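# The input amplitude required for prescribed-time control of uncertain chained nonholonomic systems by output and partial-state feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large an input is needed to bring an uncertain chained nonholonomic system to rest at a prescribed time. The chain has length $n$, the uncertainty is time-varying with a fixed triangular linear-growth bound, the first input has a fixed bound, and the chain starts in the unit cube. When only the coordinates $x_0$ and $x_1$ are measured, the least amplitude of the second input over all deterministic causal controllers is shown to be $\exp(\Theta(n^2))$ as $n\to\infty$. The lower bound holds with exact measurements and arbitrarily many reversals of motion. More generally, for any set of measured coordinates containing $x_0$ and $x_1$, the least amplitude is $\exp(\Theta(n^{3/2}+\Gamma))$, where $\Gamma$ is an explicit function of the gaps between sensors. Hence a number of sensors of order $\sqrt n$ is necessary and sufficient to match the state-feedback exponent up to a constant factor. The optimal order is attained by a smooth time-varying observer-based feedback that converges globally at the prescribed time.

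## I. Introduction

Chained systems are the standard model of wheeled robots and vehicles with trailers [2]. They fail Brockett's condition [3], so they are controlled by time-varying or discontinuous feedback, for nominal models [4] and for models with uncertain drift [5]. Time-varying high gain allows the convergence time to be prescribed [6], also under triangular linear-growth uncertainty and with output feedback [7], [8]. Zhang, Zhou, Fan and Lam [1] carried this over to uncertain chained systems, with smooth state and output feedback.

These results establish feasibility, but their constants grow very quickly with the length $n$ of the chain. In [1], the amplitude of the first input is proportional to a parameter that is at least exponential in $n$. Large gains are a familiar difficulty of high-gain output feedback in general [9], [10]. It is natural to ask whether the growth comes from the designs or from the problem, and how much of it additional sensors can remove. Nonholonomic systems leave room for hope, since a controller can stop, reverse and probe the state before acting.

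The known limitations concern other quantities. They include peaking as the decay rate increases [11], obstructions to output feedback under superlinear growth [12], the noise sensitivity of prescribed-time algorithms [13], and the divergence of their accumulated gain [14]. As noted in [14], a bound on the gain is not a bound on the input. The closest dimension-dependent results known to us are the exponential lower bounds of [15] on sample complexity and regret for unknown, constant, stochastic linear systems.

This paper answers the question for every choice of measured coordinates. Suppose that the sensors divide the chain into consecutive blocks of lengths $N_1,N_2,\ldots$, each beginning with its only measured coordinate. Fix the uncertainty bound, the prescribed time and the bound on the first input. For large $n$, the least amplitude $W^*$ of the second input satisfies

$$
\log W^*\asymp n^{3/2}+\sum_r N_r\max\{N_1,\ldots,N_r\}. \tag{1}
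$$

There are two contributions. The main one is the lower bound, which covers all deterministic causal controllers, including nonlinear, discontinuous and infinite-memory ones. Its difficulty is that the uncertainty vanishes with the state, so an error can be created and concealed only while two distant coordinates are large at the same time. We show that this situation can be forced whenever the controller is too economical. The second contribution is a smooth controller attaining the order in (1). The constants are not optimized, and the lower bounds are asymptotic in $n$.

Several ingredients are borrowed. The law for the first input is that of [1]. Time scaling and high-gain scaling are standard [4], [10]. The root-exponential spacing of poles is suggested by Newman's construction [16], and the use of Taylor polynomials is modeled on Landau–Kolmogorov inequalities [17].

**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_\infty$ is the maximum norm, and $\log^+=\max\{0,\log\}$. Intervals of indices contain only integers. The symbol $\asymp$ means equality up to positive absolute constant factors. Constants in $O(\cdot)$ may depend on the parameters $c,T,U$ below, but not on $n$ or on the sensors.

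## II. Problem Introduction and Preliminaries

### A. Problem Introduction

As in [1], the system is

$$
\dot x_0=u_0,\qquad \dot x_i=u_0x_{i+1}+\phi_i\quad(1\le i<n),\qquad \dot x_n=u+\phi_n, \tag{2}
$$

with $x=[x_1,\ldots,x_n]^{\mathrm T}$. The uncertainty $\phi$ may depend on the state and, measurably, on time.

**Assumption 1.** For a known $c>0$ and all $i$, we have $|\phi_i|\le c(|x_1|+\cdots+|x_i|)$.

The output is $y=(x_0,(x_j)_{j\in S})$, where $S=\{a_1<a_2<\cdots\}\subset[1,n]$ and $a_1=1$. A sensor on $x_1$ is indispensable, because $x_1$ affects no other coordinate when $\phi=0$. Put $a_{|S|+1}=n+1$ and

$$
b_r=a_{r+1}-1,\qquad N_r=a_{r+1}-a_r,\qquad G_r=\max_{l\le r}N_l,\qquad \Gamma=\sum_rN_rG_r .
$$

The intervals $[a_r,b_r]$ are called *blocks*. State feedback has $\Gamma=n$. The output $y=(x_0,x_1)$ of [1] has $\Gamma=n^2$.

Fix $T>0$ and $x_0(0)=0$. A *controller with bounds $(U,W)$* assigns measurable inputs with $|u_0|\le U$ and $|u|\le W$ to each initial state $x(0)$ and each bounded measurable signal $\phi$ on $[0,T]$. The only requirement is causality:

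**(C)** Suppose that $(x(0),\phi)$ generates the inputs $(u_0,u)$ and the output $y$. If other data, driven by these inputs, give the same output on $[0,t]$, then they are assigned the same inputs on $[0,t]$.

Every deterministic feedback from $y$ that is saturated at these bounds and has unique solutions satisfies (C). A run is *admissible* if $\|x(0)\|_\infty\le1$ and Assumption 1 holds along it. A controller is *successful* if $x(T)=0$ in every admissible run. Let $W^*(S)$ be the infimum of the bounds $W$ of successful controllers, for given $n,c,T,U$.

**Problem 1.** Determine the order of $\log W^*(S)$ as $n\to\infty$, uniformly in $S$.

**Problem 2.** Attain this order by a smooth time-varying feedback under which all states and inputs tend to zero at $T$, from every initial condition.

Success does not require $x_0(T)=0$. The lower bounds therefore also apply to an uncertain chain of integrators, for which $u_0\equiv1$.

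### B. Preliminaries

#### 1) Some properties of successful controllers

Fix a successful controller. A *history* is an admissible run up to some time $t_0$. By (C), a history can be continued with any uncertainty satisfying Assumption 1, and every continuation ends at $x(T)=0$.

Let $M_j$ be the supremum of $|x_j(t)|$ over all admissible runs and times. These numbers are finite because the inputs are bounded. Put $M_{n+1}=W/U$. Continuing with $\phi=0$ and integrating back from $T$ gives

$$
1\le M_j\le UT\,M_{j+1},\qquad 1\le j\le n. \tag{3}
$$

For $j<k\le n+1$, define the polynomial in $\rho$

$$
P_{j,k}(t;\rho)=\sum_{l=j}^{k-1}x_l(t)\frac{(\rho-x_0(t))^{l-j}}{(l-j)!}.
$$

Then $P_{j,k}(t;x_0(t))=x_j(t)$. Reading $u_0x_{n+1}$ as $u$, we obtain by telescoping

$$
\partial_tP_{j,k}=u_0x_k\frac{(\rho-x_0)^{k-1-j}}{(k-1-j)!}+\sum_{l=j}^{k-1}\phi_l\frac{(\rho-x_0)^{l-j}}{(l-j)!}. \tag{4}
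$$

No assumption on the sign of $u_0$ is involved.

**Lemma 1.** For $1\le a<b<k\le n+1$ and $\ell>0$,

$$
M_b\le(2n^2/\ell)^{b-a}\big(M_a+UT\,M_k(2\ell)^{k-1-a}\big).
$$

**Proof.** Continue any history with $\phi=0$. Put $\rho_0=x_0(t_0)$, $P_0=P_{a,k}(t_0;\cdot)$ and $E=UT\,M_k(2\ell)^{k-1-a}$. Until $|x_0-\rho_0|$ reaches $\ell$, (4) gives $|P_{a,k}(t;\rho)-P_0(\rho)|\le E$ for $|\rho-\rho_0|\le\ell$.

If this distance is reached, $x_0$ has visited every point of an interval of length $\ell$ with endpoint $\rho_0$. On that interval $|P_0|\le M_a+E$. If the distance is not reached, the same bound follows from $P_{a,k}(T;\cdot)=0$.

Markov's inequality states that $\max|P'|\le(2n^2/\ell)\max|P|$ for a polynomial of degree at most $n$ on an interval of length $\ell$. Apply it $b-a$ times and use $P_0^{(b-a)}(\rho_0)=x_b(t_0)$. ∎

The next lemma shows that the uncertainty can push a weighted norm to the edge of a range of indices without letting it become small on the way.

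Let $I\subset[1,n]$ be an interval with weights $\nu_j>0$, and put $\|x\|_I=\max_{j\in I}|x_j|/\nu_j$. Given a positive integer $p$, call $i\in I$ *inner* if $[i-p,i+6p]\subset I$.

**Lemma 2.** Let $\vartheta=2^{p/10}\ge\max\{100,U,T,c,1/c\}$. Suppose that each inner $i$ has a number $\omega_i\in(0,\vartheta]$ such that

$$
\nu_j\le\vartheta\,\nu_i\,\omega_i^{\,j-i},\qquad j\in[i-p,i+6p]. \tag{5}
$$

Consider a history with $\|x(t_0)\|_I\ge R_0>0$. There is a causal rule for $(\phi_j)_{j\in I}$, with finitely many switches and $|\phi_j|\le c|x_j|$, that has the following property. For any admissible choice of the other components of $\phi$, there is a time $t_1\in[t_0,T)$ such that:

1. $|x_j(t_1)|\ge R_0\nu_j$ for some $j\in I$ that is not inner;
2. $\|x(t)\|_I\ge e^{-2p}R_0$ on $[t_0,t_1]$.

**Proof.** The rule works in stages. At the start $t'$ of a stage, let $R=\|x(t')\|_I$, attained at the index $i$. If $i$ is not inner, stop and put $t_1=t'$. Otherwise the stage lasts until the norm first equals $2R$. We show that this happens before $T$, and that the norm stays above $e^{-2p}R$ meanwhile. Since the state is bounded, there are finitely many stages, and the lemma follows.

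Put

$$
X=|x_i(t')|,\quad \omega=\omega_i,\quad h=\vartheta^{-4},\quad \ell=p/\omega,\quad \rho_\pm=x_0(t')\pm\ell .
$$

During the stage, (5) gives $|x_j|\le2\vartheta X\omega^{j-i}$ for $j\in[i-p,i+6p]$.

Apply the pulse $\phi_i=\sigma cX/2$ for time $h$, or until the stage ends, with $\sigma\in\{-1,0,1\}$ chosen below. Apart from this pulse, $\phi_j=0$ for $j\in I$. During the pulse $|\dot x_i|\le3\vartheta^3X$, so $|x_i|\ge X/2$. Thus the pulse is admissible, it ends before $T$, and the norm is at least $R/2$ while it lasts.

Suppose that the stage outlasts the pulse. Define $P_\pm(t)=P_{i-p,\,i+5p+1}(t;\rho_\pm)$ and

$$
J=\frac{cXh}{2}\frac{\ell^p}{p!}\ge\frac14\vartheta^5X\omega^{-p},
$$

where $p^p/p!\ge2^{p-1}$ was used. Choose $\sigma$ so that

$$
|P_\pm(t')+\sigma(\pm1)^pJ|\ge J/2
$$

for both signs. This is possible because each sign excludes at most one value of $\sigma$.

During the pulse, $x_0$ moves by at most $Uh\le\ell\vartheta^{-2}/p$. Its contribution to $P_\pm$ in (4) therefore differs from $\sigma(\pm1)^pJ$ by at most $J/10$. While $x_0$ stays in $[\rho_-,\rho_+]$, the first term of (4) contributes at most

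$$
UT\cdot2\vartheta X\omega^{5p+1}\frac{(2\ell)^{6p}}{(6p)!}\le2\vartheta^4X\omega^{-p}\le J/10,
$$

since $(2p)^{6p}\le(6p)!$. Hence $|P_\pm|\ge J/4$ after the pulse, as long as the stage lasts and $x_0$ has not left $[\rho_-,\rho_+]$.

If $x_0$ reached $\rho_\pm$, we would have $J/4\le|P_\pm|=|x_{i-p}|\le2\vartheta X\omega^{-p}$, which is false. Thus, for the rest of the stage,

$$
J/4\le|P_+|\le\frac{\|x\|_I}{R}\,\vartheta X\omega^{-p}e^{2p}.
$$

This gives $\|x\|_I\ge e^{-2p}R$. Since $x(T)=0$, the stage ends before $T$. ∎

#### 2) Some properties of linear systems

Let $D(s)=\sum_{k=0}^nd_ks^k$ be monic. Let $C_D$ be its companion matrix, with ones on the superdiagonal and last row $-[d_0,\ldots,d_{n-1}]$. Write $D_{\ge i}$ and $D_{<i}$ for the parts of $D$ of degree at least $i$ and less than $i$. Solving the chain of equations $(sI-C_D)z=\psi$ gives

$$
[(sI-C_D)^{-1}]_{ji}=\frac{s^{j-1-i}}{D(s)}\times
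\begin{cases}D_{\ge i}(s),&j\le i,\\ -D_{<i}(s),&j>i.\end{cases} \tag{6}
$$

We also need the small-gain estimate (cf. [18]) with an explicit constant.

**Lemma 3.** Let $F$ be Hurwitz, with $\|(\mathrm i\omega I-F)^{-1}\|\le\mathcal G$ for all real $\omega$. Put $H=2+\mathcal G\|F\|$. If $\zeta'=F\zeta+f$ and $\|f\|\le\|\zeta\|/(4\mathcal G)$, then

$$
\|\zeta(\tau)\|\le3H^{3/2}e^{-\tau/(4\mathcal G)}\|\zeta(0)\|.
$$

**Proof.** The function $w=e^{\tau/(4\mathcal G)}\zeta$ satisfies $w'=Fw+g$ with $\|g\|\le\|w\|/(2\mathcal G)$. The function $w-e^{-\tau/\mathcal G}w(0)$ starts at zero and has forcing $g+(F+I/\mathcal G)e^{-\tau/\mathcal G}w(0)$. On any interval $[0,\tau]$, Parseval's identity therefore gives

$$
\|w\|_{L^2}\le\tfrac12\|w\|_{L^2}+H\sqrt{\mathcal G/2}\,\|w(0)\|.
$$

Consequently $\|w(\tau)\|^2\le\|w(0)\|^2+(2H/\mathcal G)\|w\|_{L^2}^2\le5H^3\|w(0)\|^2$. ∎

## III. State Feedback

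The first term of (1) is present even when the whole state is measured.

**Theorem 1.** Fix $c,T,U>0$. For all sufficiently large $n$ and every $S$, each successful controller satisfies $\log W\ge n^{3/2}/6000$.

**Proof.** Take $I=[1,n]$, $p=\lceil\sqrt n\rceil$, $m=\lfloor n/2\rfloor$ and

$$
\nu_j=\exp\frac{(j-m)^2}{600p},\qquad \omega_i=\exp\frac{i-m}{300p}.
$$

Then $\nu_j=\nu_i\omega_i^{j-i}\exp((j-i)^2/(600p))$. For $|j-i|\le6p$, the last factor is at most $e^{0.06p}\le\vartheta$. Also $\omega_i\le e^{p/300}\le\vartheta$. Thus Lemma 2 applies for large $n$.

Start from the $m$th unit vector, with $R_0=1$. The lemma gives $M_j\ge\nu_j$ for an index $j$ that is not inner, and such an index has $|j-m|\ge n/3$. By (3),

$$
\log W\ge\frac{n^2}{5400p}-O(n),
$$

which proves the claim. ∎

## IV. Output Feedback

### A. The Cost of an Unmeasured Block

**Theorem 2.** Let $\kappa=10^{-11}$. For any $c,T>0$ there is $N_0$ with the following property. If $[a,b]$ is a block of length $N\ge N_0$ and $U\le e^{\kappa N}$, then every successful controller satisfies

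$$
M_b\ge e^{\kappa N^2}M_a .
$$

In particular, for $y=(x_0,x_1)$ and $n\ge N_0$, every successful controller has

$$
U>e^{\kappa n}\qquad\text{or}\qquad W\ge e^{\kappa n^2}/T. \tag{7}
$$

**Proof.** Put $\Omega=e^{\kappa N}$, $q=\lfloor N/10\rfloor$ and $K=4000$. Throughout, $N$ is large in terms of $c$ and $T$. In particular,

$$
\max\{100,N,U,T,c,1/c,e^{4K}\}\le\Omega,\qquad \Omega^{200}\le e^N .
$$

Suppose that $M_b<\Omega^NM_a$. By (3), $\Omega^{-2N}M_a\le M_j\le\Omega^{3N}M_a$ on $[a,b]$. The ratio of any two of these $M_j$ is thus at most $\Omega^{5N}$. Since $50(q+1)>5N$, some $m\in[a+4q,a+5q]$ satisfies, with $M=M_m$,

$$
M_{m+1}\le\Omega^{50}M,\qquad M_j\le\Omega^{5N}M\quad(j\in[a,b]). \tag{8}
$$

We will construct two admissible runs whose $m$th coordinates differ by more than $2M$, contradicting the definition of $M$.

*Step 1: Two coordinates on opposite sides of $m$ are simultaneously not too small.* Let

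$$
Q=\sum_{|d|<q}(-1)^dx_{m+d}x_{m-d}.
$$

When only $\phi_m$ is nonzero, the terms of $\dot Q$ indexed by $d$ and $-1-d$ cancel, leaving

$$
\dot Q=2(-1)^{q-1}u_0\,x_{m+q}x_{m-q+1}+2x_m\phi_m. \tag{9}
$$

Take a history ending with $|x_m|\ge M/2$ and continue it in two ways. The first uses $\phi=0$. The second uses $\phi_m=\operatorname{sgn}(x_m)cM/4$ for time $\Omega^{-52}$, and then $\phi=0$. By (8), $|x_m|\ge M/4$ during this pulse. The pulse is therefore admissible, and $\int2x_m\phi_m\,\mathrm dt\ge cM^2\Omega^{-52}/8$.

Both continuations start with the same $Q$ and end with $Q(T)=0$. Subtracting the two integrals of (9) shows that, at some time in one of them,

$$
|x_{m+q}x_{m-q+1}|\ge\frac{cM^2\Omega^{-52}}{32UT}\ge M^2\Omega^{-56}.
$$

Put $j_+=m+q$ and $j_-=m-q+1$. At that time, define $\omega,R_0>0$ by

$$
|x_{j_\pm}|=R_0\,\omega^{j_\pm-m}.
$$

By (8), both $|x_{j_\pm}|/M$ lie in $[\Omega^{-5N-56},\Omega^{5N}]$. Their ratio is $\omega^{2q-1}$, and $R_0^2\omega\ge M^2\Omega^{-56}$. Hence

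$$
\Omega^{-51}\le\omega\le\Omega^{51},\qquad R_0\ge M\Omega^{-54}\ge Me^{-N}. \tag{10}
$$

*Step 2: Both sides are made large.* On $I_-=[m-2q,m-1]$ and $I_+=[m+1,m+2q]$, use the weights

$$
\nu_j=\omega^{j-m}\exp\big(K(j-j_\pm)^2/q\big),\qquad j\in I_\pm .
$$

Take $p=\lfloor q/(600K)\rfloor$. The choice of $\kappa$ gives $\vartheta=2^{p/10}\ge\Omega^{52}$. Condition (5) holds with $\omega_i=\omega e^{2K(i-j_\pm)/q}\le\Omega^{52}$, because $36Kp^2/q\le0.06p$.

Both norms are at least $R_0$ at the time found in Step 1. Since $I_-$ and $I_+$ are disjoint, the two rules of Lemma 2 can be run together. Stop when the first of them finishes.

An index of $I_\pm$ that is not inner lies at distance at least $q/2$ from $j_\pm$. Thus one interval contains an index $i$, and the other an index $l$, with

$$
|x_i|\ge R_0\omega^{i-m}e^{Kq/4},\qquad |x_l|\ge R_0e^{-2p}\nu_l .
$$

Choose $w=\omega e^{\pm K/16}$, with the sign for which $(\omega/w)^{l-m}=e^{K|l-m|/16}$. Since $|i-m|\le2q$,

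$$
|x_i|\ge R_0w^{i-m}e^{Kq/8}.
$$

Either $|l-m|\ge q/2$, or $l$ is at distance at least $q/4$ from the point $j_\pm$ of its interval. In both cases

$$
|x_l|\ge R_0w^{l-m}e^{Kq/32-2p}.
$$

Now $Kq/32\ge12N$ and $2p\le N$. By (10), we have obtained a history, ending at a time that we call $t_0$, for which

$$
\max_{l\in I_\pm}|x_l(t_0)|w^{m-l}\ge e^{10N}M\ \text{ for both signs},\qquad \Omega^{-52}\le w\le\Omega^{52}. \tag{11}
$$

*Step 3: Two coordinates that persist are selected.* Let $j$ attain the maximum over $I_-$ in (11). Put $Y=|x_j(t_0)|$ and $\mu=Mw^{j-m}$, so that $Y\ge e^{10N}\mu$. We have $j\le m-2$, because (3) gives $|x_{m-1}|w\le\Omega^{54}M$. Moreover,

$$
|x_l(t_0)|\le Yw^{l-j}\quad(j\le l<m),\qquad M_m\le Yw^{m-j}. \tag{12}
$$

Let $k_0$ attain the maximum over $I_+$. Then $b-k_0\ge N/4$ and $|x_{k_0}(t_0)|\ge M\Omega^{-11N}$. Put $\bar w=\Omega^{70}$. By (8), $M_b\le|x_{k_0}(t_0)|\bar w^{\,b-k_0}$.

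Choose $k\in[k_0,b-1]$ to maximize $|x_k(t_0)|\bar w^{-k}$, and put $X=|x_k(t_0)|$. Then $X\ge e^{10N}Mw^{k-m}$, and

$$
|x_l(t_0)|\le X\bar w^{\,l-k}\quad(k\le l<b),\qquad M_b\le X\bar w^{\,b-k}. \tag{13}
$$

Put $h=\Omega^{-72}$. Define the *reference run* by $\phi_j=v/h$ on $[t_0,t_0+h]$, with no other uncertainty after $t_0$. The number $v\in[0,cYh/2]$ is chosen in Step 4.

As long as the coordinates in (12) and (13) stay within twice their stated bounds, each changes at a rate of at most $3\Omega^{71}$ times its bound. Since $3\Omega^{71}h<1/2$, a continuity argument gives

$$
|x_j|\ge Y/2,\qquad |x_k|\ge X/2\qquad\text{on }[t_0,t_0+h]. \tag{14}
$$

In particular, the reference run is admissible.

*Step 4: The coordinates $x_j$ and $x_{j+1}$ are kept from vanishing together.* Put

$$
\rho_0=x_0(t_0),\qquad \ell=N/w,\qquad \eta=e^{8N}\mu,\qquad P_0=P_{j,m}(t_0;\cdot).
$$

The set $Z=\{\rho:|\rho-\rho_0|\le\ell,\ |P_0'(\rho)|<\eta\}$ is a union of at most $N$ intervals. Its image $P_0(Z)$ is a union of at most $N$ intervals of total length at most $2\ell\eta$. The $\eta$-neighborhood of $P_0(Z)$ thus has measure at most

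$$
(2\ell+2N)\eta\le\Omega^{54}\eta<cYh/2 .
$$

Choose $v$ so that $-v$ is outside this neighborhood. Then

$$
|P_0(\rho)+v|+|P_0'(\rho)|\ge\eta\qquad\text{for }|\rho-\rho_0|\le\ell. \tag{15}
$$

Apply (4) to $P_{j,m}$ and to $P_{j+1,m}=\partial_\rho P_{j,m}$, using $|x_m|\le M$ and $(2\ell)^d/d!\le e^{2N}w^{-d}$. After the pulse, and until $|x_0-\rho_0|$ reaches $\ell$, this gives

$$
|x_j-P_0(x_0)-v|\le e^{3N}\mu,\qquad |x_{j+1}-P_0'(x_0)|\le e^{3N}\mu .
$$

Together with (14) and (15), these estimates show that

$$
|x_j|+|x_{j+1}|\ge\eta/2 \tag{16}
$$

from $t_0$ until $|x_0-\rho_0|$ first equals $\ell$. Since $x(T)=0$, this distance is reached at a time $t_1<T$. Also $t_1>t_0+h$, because $Uh\le\ell/(2N)$.

*Step 5: An error is created and concealed.* Let $J=5Mw^{k-m}$. Let $f=J/h$ on $[t_0,t_0+h]$ and $f=0$ elsewhere. Along the reference run, define

$$
e_l(t)=\int_{t_0}^tf(\tau)\frac{(x_0(t)-x_0(\tau))^{k-l}}{(k-l)!}\,\mathrm d\tau,\qquad j+2\le l\le k,
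$$

and $e_l=0$ for all other $l$. On $[t_0,t_1]$,

$$
|e_l|\le5Me^{2N}w^{l-m}. \tag{17}
$$

Under the reference inputs, $\tilde x=x+e$ solves (2) after $t_0$ with

$$
\tilde\phi_j=\phi_j,\qquad \tilde\phi_{j+1}=-u_0e_{j+2},\qquad \tilde\phi_k=f,
$$

and all other components zero. These three components satisfy Assumption 1 up to $t_1$:

- The coordinate $x_j$ is unchanged, so $\tilde\phi_j$ is admissible.
- By (16) and (17), $|\tilde\phi_{j+1}|\le e^{3N}\mu\le c\eta/2\le c(|\tilde x_j|+|\tilde x_{j+1}|)$.
- We have $J\le5e^{-10N}X$. During the pulse, (14) gives $|\tilde x_k|\ge X/2-J\ge X/4$, while $f=J/h\le cX/4$.

Only unmeasured coordinates have changed. By (C), $\tilde x$ is an admissible run of the same controller up to $t_1$. Therefore $|e_m(t_1)|\le2M$.

On the other hand, $j+2\le m<k$, and the integrand defining $e_m(t_1)$ has constant sign. Thus

$$
|e_m(t_1)|\ge J\frac{(\ell-Uh)^{k-m}}{(k-m)!}\ge5M\Big(1-\frac1{2N}\Big)^{N}\frac{N^{k-m}}{(k-m)!}\ge\frac52M .
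$$

This contradiction proves the first claim. For $S=\{1\}$, the alternative (7) follows from $M_1\ge1$ and $M_n\le TW$. ∎

The output feedback of [1] uses an exponentially large first input. By (7), no redesign can make that input subexponential in $n$ without a second input of size at least $e^{\kappa n^2}/T$.

### B. A Smooth Observer-Based Feedback

The design assigns one observer to each block, with a frequency that never decreases along the chain. Define

$$
\lambda_j=\exp\big(36(\sqrt{b_r}+G_r)\big)\quad(j\in[a_r,b_r]),\qquad \pi_j=\prod_{l<j}\lambda_l,
$$

$$
D(s)=\prod_{j=1}^n(s+\lambda_j)=\sum_{l=0}^nd_ls^l,\qquad k_j=d_{j-1}\pi_j/d_0 .
$$

Note that $d_0=\pi_{n+1}$. With $\mathcal G=6n^2$, put

$$
\gamma_0=1+\frac{8(cT+2)n^2\mathcal G}{UT},\qquad \gamma(t)=\frac{\gamma_0T^2}{(T-t)^2},\qquad z_j=\frac{x_j}{\gamma^{j-1}\pi_j}\quad(1\le j\le n).
$$

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ for $t\le2T/3-\varepsilon$ and to $1$ for $t\ge2T/3$. The controller is

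$$
\begin{aligned}
u_0&=-\frac{3x_0}{T-t}-\frac UT(T-t),\\
u&=\chi u_0\gamma^n\pi_{n+1}z_{n+1},\qquad z_{n+1}:=-\sum_{j=1}^nk_j\xi_j,\\
\dot\xi_j&=\chi u_0\gamma\lambda_j\Big(\hat\xi_{j+1}+\binom{N_r}{j-a_r+1}(z_{a_r}-\xi_{a_r})\Big),\qquad j\in[a_r,b_r].
\end{aligned} \tag{18}
$$

Here $\hat\xi_{j+1}=\xi_{j+1}$ for $j<b_r$, and $\hat\xi_{j+1}=z_{j+1}$ for $j=b_r$. Only measured coordinates enter (18).

**Theorem 3.** Let $c,T,U>0$, let Assumption 1 hold, and let $\varepsilon>0$ be small enough. Under (18), the variables $x_0,x,\xi,u_0,u$ tend to zero as $t\to T$, from every initial condition. If $x_0(0)=0$, $\xi(0)=0$ and $\|x(0)\|_\infty\le1$, then

$$
|u_0|\le U,\qquad |u|\le\exp\big(36(n^{3/2}+\Gamma)+O(n\log n)\big). \tag{19}
$$

**Proof.** *Step 1: The closed loop.* Solving the $x_0$-equation as in [1] gives $x_0(t)\to0$ and

$$
u_0(t)=\frac{U(T-t)(3t-T)}{T^2}-\frac{3(T-t)^2}{T^3}x_0(0).
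$$

Hence $u_0\ge U(T-t)/T$ on some interval $[t_*,T)$ with $t_*\ge2T/3$. If $x_0(0)=0$, then $|u_0|\le U$ and we can take $t_*=2T/3$. Solutions exist on $[0,T)$, since the equations for $(x,\xi)$ have linear growth on compact subintervals.

On $[t_*,T)$, use the time $\tau=\int_{t_*}^tu_0\gamma\,\mathrm dt$. Then $z_j'=\lambda_jz_{j+1}+\psi_j$, where

$$
\psi_j=\frac1{u_0\gamma}\Big(\frac{\phi_j}{\gamma^{j-1}\pi_j}-\frac{2(j-1)}{T-t}z_j\Big),\qquad |\psi_j|\le\frac{(cT+2)n}{UT\gamma_0}\|z\|\le\frac{\|z\|}{8n\mathcal G}.
$$

Here $z=[z_1,\ldots,z_n]^{\mathrm T}$, and we used $\gamma\lambda_l\ge1$. For $\zeta=(z,z-\xi)$,

$$
\zeta'=F\zeta+\begin{bmatrix}\psi\\ \psi\end{bmatrix},\qquad F=\begin{bmatrix}F_{\mathrm c}&\lambda_n\mathbf e_n\mathbf k\\0&F_{\mathrm o}\end{bmatrix}. \tag{20}
$$

In this formula, $\mathbf e_n$ is the last unit vector, $\mathbf k=[k_1,\ldots,k_n]$, and $F_{\mathrm c}=\Pi^{-1}C_D\Pi$ with $\Pi=\mathrm{diag}\{\pi_1,\ldots,\pi_n\}$. The matrix $F_{\mathrm o}$ is block diagonal. Its $r$th block is $\lambda_{a_r}$ times the companion matrix of $(s+1)^{N_r}$, reflected in the antidiagonal. Thus $F$ is Hurwitz, and the forcing in (20) has norm at most $\|\zeta\|/(4\mathcal G)$.

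*Step 2: The poles are sparse.* For $\theta>0$, the indices with $\log\lambda_j\in[\theta-1,\theta]$, if any, fill consecutive blocks $r,\ldots,r'$. For these blocks,

$$
N_r\le\theta/36,\qquad \sqrt{b_{r'}}\le\theta/36,\qquad \sqrt{b_{r'}}-\sqrt{b_r}\le1/36 .
$$

The number of such indices is therefore $N_r+b_{r'}-b_r\le\theta/12$.

For $\omega>0$, put $\Delta(\omega)=\prod_j\max\{\omega,\lambda_j\}$. The count gives

$$
\log\frac{D(\omega)}{\Delta(\omega)}\le\sum_je^{-|\log\omega-\log\lambda_j|}\le\sum_{l\in\mathbf Z}\frac{\log^+\omega+|l|}{12}\,e^{1-|l|}\le\tfrac12\log^+\omega+1 .
$$

Combining this with the definition of $\Delta$, we have, for every $j$,

$$
D(\omega)\le3\max\{1,\omega\}^{1/2}\Delta(\omega),\qquad |D(\mathrm i\omega)|\ge\Delta(\omega)\ge d_0\omega^{j-1}/\pi_j. \tag{21}
$$

The last inequality is an equality at $\omega=\lambda_j$. It follows that

$$
D(\lambda_i)\le3d_0\lambda_i^{i-1/2}/\pi_i,\qquad k_i\le3\lambda_i^{1/2}. \tag{22}
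$$

*Step 3: The resolvent has polynomial size.* By (6), the $(j,i)$ entry of $(\mathrm i\omega I-F_{\mathrm c})^{-1}$ has modulus at most

$$
\frac{\pi_i}{\pi_j}\,\omega^{j-1-i}\,\frac{D_*(\omega)}{\Delta(\omega)}, \tag{23}
$$

where $D_*=D_{\ge i}$ for $j\le i$ and $D_*=D_{<i}$ for $j>i$.

Suppose that $j\le i$ and $\omega\le\lambda_i$, or that $j>i$ and $\omega\ge\lambda_i$. By monotonicity and (22),

$$
\omega^{-i}D_*(\omega)\le\lambda_i^{-i}D(\lambda_i)\le3d_0/\pi_i ,
$$

so (21) bounds (23) by $3$. In the other two cases, $(\pi_i/\pi_j)\omega^{j-1-i}\le1/\max\{\omega,\lambda_i\}$, and (21) again bounds (23) by $3$.

By (6), the entries in the $r$th block of $(\mathrm i\omega I-F_{\mathrm o})^{-1}$ have modulus at most $2^{N_r}/\lambda_{a_r}\le\lambda_{a_r}^{-1/2}$. The $j$th entry of $(\mathrm i\omega I-F_{\mathrm c})^{-1}\lambda_n\mathbf e_n$ has modulus $d_0\omega^{j-1}/(\pi_j|D(\mathrm i\omega)|)\le1$. With (22), every entry in the upper right block of $(\mathrm i\omega I-F)^{-1}$ has modulus at most $3n$. Therefore

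$$
\|(\mathrm i\omega I-F)^{-1}\|\le6n^2=\mathcal G .
$$

This extends to all real $\omega$ by conjugation and continuity. Also $\|F\|\le e^{O(n)}$, since $\lambda_j\le e^{72n}$.

*Step 4: Convergence and amplitude.* We have

$$
\frac{\tau}{4\mathcal G}\ge\frac{UT\gamma_0}{4\mathcal G}\log\frac{T-t_*}{T-t}\ge(2n+2)\log\frac{T-t_*}{T-t}.
$$

Lemma 3 gives

$$
\gamma(t)^{n+1}\|\zeta(t)\|\le e^{O(n)}\gamma(t_*)^{n+1}\|\zeta(t_*)\|. \tag{24}
$$

Since $\gamma(t)\to\infty$, the variables $x$, $\xi$ and $u$ tend to zero.

Now take the initial conditions in the second claim. While $\chi=0$, we have $\xi=0$ and $\|x\|_\infty\le e^{(U+cn)T}$. The growth rate on the transition interval is bounded independently of $\varepsilon$. For small $\varepsilon$, both $\|x\|_\infty$ and $\|\xi\|_\infty$ therefore stay below $2e^{(U+cn)T}$ up to $t_*=2T/3$.

Since $\gamma(t_*)=9\gamma_0$, (18) and (24) give, on all of $[0,T)$,

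$$
|u|\le e^{O(n)}\gamma_0^n\pi_{n+1}. \tag{25}
$$

Finally, $\log\gamma_0=O(\log n)$ and $\log\pi_{n+1}=36\sum_rN_r(\sqrt{b_r}+G_r)\le36(n^{3/2}+\Gamma)$. This proves (19). ∎

For the output used in [1], a different choice of poles gives a much smaller constant.

**Proposition 1.** For fixed $c,T,U>0$ and $y=(x_0,x_1)$, a smooth feedback has the properties in Theorem 3 with

$$
|u|\le\exp\Big(\frac{4\mathsf G}{\pi}n^2+O(n\log n)\Big),
$$

where $\mathsf G$ is Catalan's constant and $4\mathsf G/\pi<1.17$.

**Proof.** Take $\lambda_j=\pi_j=1$. Let $D$ be the Butterworth polynomial, that is, the monic Hurwitz polynomial with $|D(\mathrm i\omega)|^2=1+\omega^{2n}$. In (18), use $k_j=d_{j-1}$ and replace the binomial coefficient by $d_{n-j}$.

By (6), the resolvent entries of $F_{\mathrm c}$ and $F_{\mathrm o}$ on the imaginary axis have modulus at most $D(1)$. Those in the last column for $F_{\mathrm c}$ have modulus at most $1$. Since $\sum_jk_j\le D(1)$, we can take $\mathcal G=2nD(1)^2$ in the definition of $\gamma_0$. Poisson's formula gives

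$$
\log D(1)^2=\frac1\pi\int_{\mathbf R}\frac{\log(1+\omega^{2n})}{1+\omega^2}\,\mathrm d\omega\le\log2+\frac{4n}\pi\int_1^\infty\frac{\log\omega}{1+\omega^2}\,\mathrm d\omega=\log2+\frac{4\mathsf Gn}\pi .
$$

Steps 1 and 4 of the preceding proof apply with these matrices, and (25) gives the result. ∎

### C. The Optimal Order

**Theorem 4.** Fix $c,T,U>0$. For all sufficiently large $n$ and every sensor set $S$ containing $1$,

$$
\frac\kappa8\,(n^{3/2}+\Gamma)\le\log W^*(S)\le37\,(n^{3/2}+\Gamma).
$$

The upper bound is achieved by (18). Thus Problems 1 and 2 are solved.

**Proof.** The upper bound follows from Theorem 3. For the lower bound, fix a successful controller. We claim that, for every block $[a,b]$ of length $N$ and every $k\in[b+1,n+1]$,

$$
\log(M_k/M_a)\ge(k-a)\big(\kappa N/2-3\log n\big). \tag{26}
$$

Choose $N_1\ge\max\{2,N_0\}$ with $e^{\kappa N_1}\ge\max\{2,U\}$. For $N<N_1$ and large $n$, (26) follows from (3).

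For $N\ge N_1$, combine Theorem 2 with Lemma 1, taking $\ell=2n^2e^{-\kappa N}$. This gives

$$
M_a+UT\,M_k(2\ell)^{k-1-a}\ge e^{\kappa N}M_a\ge2M_a .
$$

Hence

$$
\log(M_k/M_a)\ge(k-1-a)\big(\kappa N-\log(4n^2)\big)-\log(UT).
$$

Since $k-1-a\ge(k-a)/2$, (26) follows for large $n$.

Now select the first block. After each selected block, select the next one that is at least twice as long. If a selected block has length $N$, then $G_r<2N$ for that block and for all later ones before the next selection.

Apply (26) to each selected block, with $k$ the start of the next selected block, or $k=n+1$ for the last one. Summing and using $M_1\ge1$ gives

$$
\log(W/U)\ge\kappa\Gamma/4-3n\log n .
$$

Averaging this inequality with that of Theorem 1 proves the lower bound. ∎

Theorem 4 also holds for the uncertain chain of integrators. The lower bounds already allow $u_0\equiv1$, and the estimates for $x$, $\xi$ and $u$ in Theorem 3 remain valid with $u_0\equiv U=1$.

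The orders in Theorem 4 are caused by the uncertainty. If $c=0$, move $x_0$ from $0$ to $\ell=UT/2$ with $u=0$. Then $x_1=P(x_0)$ for a polynomial $P$ of degree less than $n$, and observing it reveals the state. On the return trip, follow $x_1=P(x_0)B(x_0/\ell)$, where $B(0)=0$, $B(1)=1$ and $B'(\rho)$ is proportional to $\rho^{n-1}(1-\rho)^{n-1}$. The system arrives at the origin, and Markov's inequality gives $|u|\le e^{O(n\log n)}$.

## V. An Example

Theorem 4 compares sensor arrangements directly. In the table, $x_0$ is always measured and $g=\lfloor n^{3/4}\rfloor$.

| Measured coordinates | Order of $\log W^*$ |
|---|---|
| All | $n^{3/2}$ |
| Only $x_1$ | $n^2$ |
| $x_1,\ldots,x_{\lfloor n/2\rfloor}$ | $n^2$ |
| $k$ evenly spaced coordinates, starting with $x_1$ | $n^{3/2}+n^2/k$ |
| All except $x_{n-g+1},\ldots,x_n$ | $n^{3/2}$ |
| All except $x_2,\ldots,x_{g+1}$ | $n^{7/4}$ |

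Every arrangement of $k$ sensors has $\Gamma\ge\sum_rN_r^2\ge n^2/k$, while even spacing gives $\Gamma\le n\lceil n/k\rceil$. Even spacing is therefore optimal in order, and the state-feedback order is attainable exactly when $k$ is at least of order $\sqrt n$. In contrast, measuring the whole first half of the chain gives the same order as measuring $x_1$ alone. The last two rows show that an unmeasured stretch can cost much more when it is far from the input $u$.

## VI. Conclusion

For long chained systems with triangular linear-growth uncertainty and a fixed bound on the first input, the logarithm of the least amplitude needed for prescribed-time control has been determined up to absolute constants. The result covers every set of coordinate sensors containing $x_0$ and $x_1$. With only these two sensors, the amplitude is $\exp(\Theta(n^2))$, compared with $\exp(\Theta(n^{3/2}))$ under state feedback. Nonlinearity, memory and reversing maneuvers cannot improve these orders, and smooth observer-based feedback attains them. The best constants, including whether $4\mathsf G/\pi$ in Proposition 1 is optimal, are not determined here.
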